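# Coexisting Market Cycles in the Evolutionary Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a large population in the evolutionary minority game (EMG) forgets its initial state. For reward-to-fine ratio $R<1$ and wealth threshold $d$, we prove that it can be held in different market cycles for times exponential in the number of agents $N$. The three-group EMG with uniform redistribution has a cycle for each integer $1\le L\le\min(|d|+1,\,1/(1-R))$, in which an extreme group switches strategies after one loss in $L$. For $R<1/3$ and $d$ in explicit windows, the number of cycles grows exponentially with $|d|$. At $R=0$ we find all the cycles, and show that a typical one becomes long-lived at $|d|=N^{1/2+o(1)}$. For irrational $R<1/7$ and suitable $d$, a clustered cycle and a self-segregated cycle coexist for arbitrarily large $N$. With continuous strategies and random redistribution, there are at least two cycles at large $|d|$ for every $0<R<1$ that is not a ratio of two odd integers. At $R=0$ their number is unbounded.

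---

Traders, drivers and foragers all profit from being where the crowd is not, and they abandon the habits that keep them in the crowd. The minority game [1] reduces this situation to a repeated binary choice. Its collective behavior is usually summarized in a phase diagram, which assigns one state of the population to each value of the parameters. Such a diagram presupposes that the population forgets how it started. But agents who keep an account of their gains and losses carry a record of the past, and the market they create may keep that record alive.

In this letter we study this possibility in the EMG of Johnson et al. [2]. An odd number $N$ of agents play in rounds $t=1,2,\dots$. An agent with strategy $p$ follows a common prediction (action $+1$) with probability $p$ and opposes it (action $-1$) otherwise. The prediction only relabels the two rooms, so we need not specify it. Let $s_t=\pm1$ be the action of the majority. Each agent in the majority loses 1, and each of the others gains $R$, where $0\le R<1$. An agent whose wealth falls below $d=-D<0$ *switches*: its wealth is reset to zero and it draws a new $p$. In the *three-group EMG* the draw is uniform on $\{0,\frac12,1\}$. Groups 0 and 1 are called extreme, and the agents with $p=\frac12$ cautious. In the *continuous EMG* the draw is uniform on $[0,1]$, the random redistribution used in Ref. [3]. We write $a=(1-R)/2$ and $b=(1+R)/2$.

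Johnson et al. observed self-segregation into extreme strategies at $R=1$, and Hod and Nakar [3] observed clustering around $p=\frac12$ for $R<1$. Nakar and Hod [4] also found temporal oscillations, and related the clustering to the lifespans of the different agents. Chen, Wang and Yuan [5] used the three-group model to locate the transition at $|d_c|\sim(1-R)\sqrt N/z$. Here $z$ measures intermittency: it is the probability that a loss causes any switching in the losing extreme group. They estimated that $z$ lies between $1-R$ and 1, and later derived an approximate formula for $z$ as a function of $R$ and $d$ [6]. These treatments are numerical or approximate, and describe one long-time state for each set of parameters. We ask whether the parameters determine $z$ at all, and whether they determine the phase. On exponentially long time scales, the answer to both questions can be no.

We first present the results. A *word* is a periodic sequence $s$ with equally many plus and minus signs in a period. A *run* is a maximal block of equal signs. The *square wave* $L$ is the word whose runs all have length $L$.

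A *driven* agent plays against a prescribed sequence of outcomes. We show below that an agent driven by a word has a unique periodic law $\nu_t$ for its strategy and wealth before round $t$. Let $M_t$ be the mean of $2p-1$ under $\nu_t$. The *margin* of the word is
$$\mu=\min_t s_tM_t .$$
We call the word *stable* if $\mu>0$. A *cycle* is a stable word, taken up to shifts of time. The following fact, valid in both models, justifies these names.

**Proposition.** Fix a stable word, and let $\tau$ be the first round in which the actual game departs from it. Suppose that the agents start independently, possibly deterministically, and that their average law is within $\epsilon<\mu$ of $\nu_1$ in $L^1$ norm. Then
$$P(\tau\le t)\le t\,[1-(\mu-\epsilon)^2]^{N/2}.\tag{1}$$
If each agent starts from $\nu_1$, then $N^{-1}\ln\tau\to-\frac12\ln(1-\mu^2)$ in probability as $N\to\infty$.

Theorems 1–4 concern the three-group EMG. Let $f$ be the fraction of cautious agents under $\nu_t$, averaged over a period. A cycle is *clustered* if $f>1/3$ and *self-segregated* if $f<1/3$.

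**Theorem 1.** For every integer $1\le L\le\min(D+1,\,1/(1-R))$, the square wave $L$ is stable and has $z=1/L$. Moreover
$$\mu=\frac{L(1-R)}{6(D+\omega)-L(1+R)},\qquad f=\frac{2(D+\omega_m)}{6(D+\omega)-L(1+R)},\tag{2}$$
where $\omega,\omega_m\in(0,1]$ are the mean overshoots of the threshold by all agents and by cautious agents. No other cycle has all its runs of length at most $\min(D,\,1/(1-R))$.

The two estimates of $z$ in Ref. [5] are thus the ends of a ladder of coexisting states. For $L\ll D$, the condition $N\mu^2\sim1$ reproduces their formula for $|d_c|$ with $z=1/L$. The states can differ greatly. If $D\to\infty$ with $D(1-R)\le1$, then $f=1/(3-L/D)+o(1)$, so the initial state can place $f$ anywhere between $1/3$ and $1/2$.

**Theorem 2.** (a) Let $R=0$ and $K=\lfloor D\rfloor+1$. The stable words are exactly the $\binom{2K}{K}$ words with period dividing $2K$.

(b) In the same setting, start from any state with wealths in $[-D,0]$. In each round $t\ge7K$,
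$$s_t=-\operatorname{sign}(s_{t-1}+s_{t-2}+\dots+s_{t-2K+1}),\tag{3}$$
except with probability $Ce^{-cN}$, where $C,c>0$ depend only on $K$. With probability tending to one as $N\to\infty$, the game follows one of the words in (a) from round $8K$ to round $e^{cN/2}$.

(c) Let $R<1/3$, and suppose that $K(1-R)-1+3R\le D<K(1-R)$ for an integer $K\ge2$. Then every word of period $2K$ whose runs have lengths 2 or 3 is stable. For large $K$ this gives more than $1.7^K$ cycles.

Equation (3) is a neuronal recurrence of Caianiello's type [7]. Periodic locking of a similar kind was found by Hart, Jefferies and Johnson [8] in a minority game whose agents are given a finite time horizon. The agents of the EMG have no such horizon. It is generated by the wealth threshold.

**Theorem 3.** Let $R=0$ and $K=\lfloor D\rfloor+1$. If a word of period $2K$ has $n$ runs per period and longest run $\ell$, then
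$$\frac{c}{K\min(\ell,\sqrt K)}\le\mu\le\frac{2}{5n},\tag{4}$$
with an absolute constant $c>0$. The square wave $L=K$ has $\mu\ge1/11$ and $f\ge4/11$ for every $K$.

To see what this means, take $K=N^{\alpha+o(1)}$ with $\alpha>0$, choose one of the $\binom{2K}{K}$ words at random, and start each agent from $\nu_1$. With probability tending to one, $\ell\le3\log_2K$ and $n\ge K/2$. (For fair coin flips these fail with probability $O(K^{-2})$, and conditioning on balance costs a factor $O(\sqrt K)$.) Hence $\mu=K^{-1+o(1)}$.

For $\alpha<1/2$, Eq. (1) shows that the market repeats the word for at least $\exp(N^{1-2\alpha-o(1)})$ rounds. For $\alpha>1/2$ we have $N\mu^2\to0$, so it errs within one period with probability at least $\frac12-o(1)$. The scale $|d|\sim\sqrt N$ is therefore the storage limit of the market. It does not limit clustering, since the clustered square wave lasts $e^{cN}$ rounds for every $\alpha$.

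**Theorem 4.** For every irrational $R\in(0,1/7)$ there is an interval $I$ of positive length with the following property. If $K$ is even and large and $K(1-R)-D\in I$, then the square waves 1 and 2 are both stable. The first is self-segregated and the second is clustered. The same conclusion holds at $R=0.1$, $d=-2.85$.

At these parameters no population is large enough to force clustering on subexponential time scales.

**Theorem 5.** In the continuous EMG the following hold.

(a) If $0<R<1$ is not a ratio of two odd integers, the square waves 1 and 2 are both stable for all sufficiently large $D$.

(b) Let $R=0$ and $k\ge1$. The word $(+-)^k(-+)^k$ is stable whenever $K=\lfloor D\rfloor+1$ is a sufficiently large multiple of $2k$. Hence the number of cycles is unbounded as $d$ varies.

We begin the proofs with the driven agent. Whatever its strategy, it loses $a>0$ per round on average over a period. Its *lifetime*, the number of rounds between two switches, therefore has an exponential tail, uniformly in $p$. An agent with $0<p<1$ that wins $w$ times and then keeps losing has lifetime $w+\lfloor D+Rw\rfloor+1$. Since $R<1$, two of these numbers are consecutive, so sums of lifetimes take every sufficiently large value.

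Observed once per period, the agent is thus an aperiodic Markov chain with a regeneration state (having just switched) whose return time has an exponential moment. Such a chain has a unique stationary law, under which it mixes exponentially fast in total variation [9]. This defines $\nu_t$.

Let $B_t$ be the probability of switching at the end of round $t$, and $\lambda$ its average over a period. The argument above shows that $B_t>0$ for all $t$. By uniqueness, a word with $s_{t+L}=-s_t$ has $M_{t+L}=-M_t$ and $B_{t+L}=B_t$.

In the three-group model, let $T_m$ and $T_e$ be the mean lifetimes of newly switched cautious and extreme agents. A driven cautious agent loses with probability $1/2$ in every round, so $T_m$ does not depend on the word. Renewal counting and Wald's identity give
$$f=\frac{\lambda T_m}{3}=\frac{T_m}{T_m+2T_e},\qquad T_m=\frac{D+\omega_m}{a}.\tag{5}$$

*Proof of the Proposition.* Run the actual game and $N$ independent driven agents with the same random numbers. They coincide until round $\tau$, which is the first round in which the sum $A_t$ of the driven actions has $s_tA_t<0$. Markov evolution does not increase $L^1$ distances, so $s_tA_t/N$ has mean $m\ge\mu-\epsilon$. The arithmetic–geometric mean inequality gives $Ee^{-\theta s_tA_t}\le(\cosh\theta-m\sinh\theta)^N$. Optimizing over $\theta>0$ gives $(1-m^2)^{N/2}$, and a union bound proves (1).

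Now start from $\nu_1$, and consider a round with $s_tM_t=\mu$. The driven actions are independent and identically distributed. By Stirling's formula they give the wrong majority with probability at least $cN^{-1/2}(1-\mu^2)^{N/2}$. Take $\lceil N(1-\mu^2)^{-N/2}\rceil$ such rounds, spaced $N^2$ periods apart. By exponential mixing, their joint law is within $e^{O(N)-cN^2}$ of a product law. Hence one of them has the wrong majority with probability tending to one. ∎

In the same coupling, Hoeffding's inequality keeps the group fractions close to their $\nu_t$ values for exponentially many rounds. So $f$ describes the actual game.

*Proof of Theorem 1.* Consider an agent of Group 1 in round $j<L$ of a plus run. If it last switched at or after the end of the previous plus run, it has lost only $j\le D$ or fewer times since, and does not switch. Otherwise its wealth was at least $-D$ at the end of that run. It has since changed by $RL-j\ge1-(1-R)L\ge0$, so again the agent does not switch. The same holds for Group 0. Extreme agents therefore switch only in the last round of a run, and $z=1/L$.

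New agents join the two extreme groups equally, so $M_t$ is constant during each run. At the end of a plus run it drops by the mass that leaves Group 1 in one period, namely $2L\lambda/3$. Since $M_{t+L}=-M_t$, we get $s_tM_t=L\lambda/3>0$ for all $t$.

The mean loss per round is $a+b\mu$, and the resets restore $\lambda(D+\omega)$ per round. Equating the two, with $\mu=L\lambda/3$, and using (5) gives (2).

Finally, take any cycle whose runs are no longer than $\min(D,1/(1-R))$. Let a run of length $\ell'$ follow one of length $\ell$. For $M_t$ to change sign at its end, some agent of the losing extreme group must switch in its last round. As $\ell'\le D$, this agent was already in the group during its previous losing run, and survived that run. Hence $\ell'>R\ell\ge\ell-1$. Run lengths thus never decrease, and by periodicity they are all equal. ∎

We now turn to the mechanism behind Theorems 2–4. Call a word of period $2K$ *rigid* if every driven extreme agent switches exactly at its $K$-th loss. At $R=0$, with $K=\lfloor D\rfloor+1$, every word of period $2K$ is rigid.

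For $R>0$ and $K\ge2$, let $h$ be the largest number of wins that an extreme agent can have between a loss and the second loss after it. The word is rigid if
$$K(1-R)-1+Rh\le D<K(1-R).\tag{6}$$
Indeed, the $2K$ rounds after a switch contain $K$ wins and $K$ losses. At the $K$-th loss the deficit is at least $K-RK>D$. At most $h$ of the wins come after loss $K-1$, so the deficit at that loss is at most $K-1-R(K-h)\le D$. It is smaller at earlier losses, because (6) implies $Rh<1$.

*Every rigid word is stable.* Suppose that $s_t=+1$, and let $e(t)$ be the last round of the run containing $t$. Before round $t$, Group 1 consists of the agents who joined it at the end of the $K$-th most recent plus round or later. That round is $t-2K$. Likewise, Group 0 consists of those who joined it at the end of round $e(t)+1-2K$ or later. The two groups receive equal inflows, so these cancel except between the two dates. The case $s_t=-1$ is symmetric. Using periodicity we obtain the exact identity
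$$s_tM_t=\frac13\sum_{u=t}^{e(t)}B_u>0 .\tag{7}$$
Its sign does not depend on what the cautious agents do.

*Proof of Theorem 2.* Equation (7) shows that the words in (a) are stable. The words in (c) have $h\le3$, so they are rigid by (6), and stable. To count them, note that the number of compositions of $K$ into parts 2 and 3 is of order $\kappa^K$, where $\kappa^3=\kappa+1$. By the Cauchy–Schwarz inequality, at least $c\kappa^{2K}/K$ pairs of compositions have equally many parts. Interleaving a pair as plus and minus runs gives a word, and each cycle arises at most $K$ times. Since $\kappa^2>1.75$, part (c) follows.

By the Markov property it suffices to prove (3) for $t=7K$. Fix an outcome sequence $s_1,\dots,s_{7K-1}$ of positive probability, and drive the agents by it. By symmetry, assume that rounds $5K+1,\dots,7K-1$ contain at least $K$ minus signs, and hence at most $K-1$ plus signs.

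An agent in Group 0 at round $7K$ must have joined it after round $5K$. An agent who joined Group 1 at the end of round $5K$ or later is still there. Inflows after round $5K$ cancel. So the mean action of agent $i$ in round $7K$ is at least $\beta_i/3$, where $\beta_i$ is its probability of switching at the end of round $5K$.

Any realization of the actual game has more than $2KN$ losses in the first $4K$ rounds. An agent who does not switch in that time accounts for fewer than $K$ of them, and any other agent for at most $4K$. So more than $N/4$ agents switch. Fix one realization that produces our sequence, and one of these agents, whose first switch occurs in round $j\le4K$. When driven, this agent switches in round $j$ with probability at least $2^{-j}$. It then becomes cautious and has lifetime $5K-j\ge K$ with probability at least $\frac13 2^{-(5K-j)}$. Thus $\beta_i\ge2^{-5K}/3$, and
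$$E A_{7K}\ge 2^{-5K}N/36 .$$
Hoeffding's inequality and a union bound over the fewer than $2^{7K}$ sequences prove (3).

Suppose now that (3) holds, and put $V_t=s_t+\dots+s_{t-2K+1}$. If $V_t=0$, then $s_{t+1}=s_{t+1-2K}$ and $V_{t+1}=0$. If $V_t\ne0$, then $s_{t+1}=-\operatorname{sign}V_t$. As $V_t$ is even and changes by at most 2, it reaches zero within $K$ rounds. A union bound over $t$ completes (b).

By the Proposition, a stable word is followed for any fixed number of rounds with probability tending to one. By (b) it must then have period $2K$, which completes (a). ∎

To evaluate margins we need the distribution of switching times. For a rigid word put $\pi_v=B_v/(2K\lambda)$, which sums to one over a period. Let $r(v)\ge1$ be the position of round $v$ within its run.

An agent who switches at the end of round $v$ has three equally likely futures. It may join the extreme group that has just lost, and live $2K$ rounds. It may join the other extreme group, and live $2K-r(v)$ rounds. Or it may become cautious, with a random lifetime $T=2K+\eta$. Hence
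$$2\pi_u=\sum_{v:\,v-r(v)=u}\pi_v+\sum_{v\in\mathbb Z}\pi_vP(v+\eta=u),\tag{8}$$
$$T_e=2K-\bar r/2,\qquad \bar r=\sum_{v=1}^{2K}\pi_vr(v).\tag{9}$$
The first sum in (8) vanishes unless $u$ ends a run, and it totals one over a period. So *the ends of runs carry at least half of $\pi$.*

*Proof of Theorem 3.* At $R=0$ we have $T_m=2K$. Equations (5), (7) and (9) give
$$f=\frac1{3-\bar r/(2K)}\in\Big(\frac13,\frac25\Big],\qquad \mu=f\min_e\pi_e ,$$
where $e$ ranges over the ends of runs. The upper bound in (4) follows. For the square wave, each of the two ends has $\pi_e\ge1/4$. Thus $\bar r\ge K/2$, $f\ge4/11$ and $\mu\ge1/11$.

For the lower bound, let a run end at round 0. We estimate $\pi_0$ through the probability current in (8). For a function $F$ on $\mathbb Z$ put
$$\mathcal LF(v)=2F(v)-F(v-r(v))-EF(v+\eta),\qquad J(F)=\sum_{v\in\mathbb Z}\pi_v\,\mathcal LF(v).$$
By (8), $J$ has the same value on all step functions $F(v)=\mathbf 1_{v\ge y}$. Summing over $2K$ consecutive values of $y$, and using $E\eta=0$, shows that this value is $\bar r/(2K)$. By superposition,
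$$J(F)=\frac{\bar r}{2K}\ge\frac1{2K}\quad\text{for }F(v)=\min(1,e^{\theta v}),\ \theta>0 .$$

Write $F(v)=H(v)-\theta v_+$, where the convex function $H$ equals $e^{\theta v}$ for $v\le0$ and $1+\theta v$ for $v\ge0$. We choose $\theta$ so that
$$F(v)-F(v-r(v))\le EH(v+\eta)-H(v)\quad\text{for all }v.\tag{10}$$
For $v>0$ the left side vanishes, because a run ends at 0, and (10) is Jensen's inequality. For $v\le0$ the left side is at most $e^{\theta v}\min(1,\theta\ell)$.

To bound the right side, let $c_0=\inf_KP(\eta\le-\sqrt K)$. Each of these probabilities is positive, so $c_0>0$ by the central limit theorem. Put $x=\theta\sqrt K$. By convexity and $E\eta=0$, for $v\le0$ the right side of (10) is at least
$$c_0e^{\theta v}(e^{-x}-1+x)\ge c_0e^{\theta v}\min(x,x^2)/3 .$$
So (10) holds with $\theta=3\ell/(c_0K)$ if this is at most $K^{-1/2}$, and with $\theta=3/(c_0\sqrt K)$ otherwise. In both cases $\theta\le C\min(\ell,\sqrt K)/K$.

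It follows that $\mathcal LF(v)\le\theta[E(v+\eta)_+-v_+]$. The law of $T$ is $q_j=\binom{j-1}{K-1}2^{-j}$. The relation $2(j+1-K)q_{j+1}=jq_j$ telescopes to
$$\sum_{j>y}(j-2K)q_j=\sum_{j\le y}(2K-j)q_j=yq_y .$$
Set $y=2K-v$. The quantity $E(v+\eta)_+-v_+$ equals $E(T-y)_+$ if $y\ge2K$, and $E(y-T)_+$ otherwise. In both cases it is at most $yq_y$. Since (8) gives $\sum_y\pi_{2K-y}q_y\le2\pi_0$, we obtain
$$\frac1{2K}\le\theta\sum_y\pi_{2K-y}\,yq_y\le\theta\big[8K\pi_0+E(T;\,T>4K)\big].$$
The last term is exponentially small in $K$. Hence $\pi_0\ge c/(K^2\theta)$ for large $K$, which gives (4). For bounded $K$ there are finitely many words, and $\pi_0>0$ suffices. ∎

*Proof of Theorem 4.* Let $K$ be even and $y=K(1-R)-D\in(0,1-2R]$. Both square waves have period $2K$ and $h=2$, so they are rigid and stable. The first has $\bar r=1$. The second has $\bar r\ge3/2$, since the ends of its runs carry at least half of $\pi$. By (5) and (9), the claim holds as soon as
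$$2K-\tfrac34<T_m<2K-\tfrac12 .\tag{11}$$

Now $T_m=2K+(\omega_m-y)/a$. Let $Y\in(0,1]$ be the strict ascending ladder height of the cautious agent's deficit. It takes the values $1$ and $1-R$, so it is non-arithmetic for irrational $R$. The renewal theorem [10] then gives $\omega_m\to\omega_\infty=EY^2/(2EY)\le1/2$ as $D\to\infty$.

Thus (11) holds for large $K$ if $y$ lies in a fixed compact subinterval of $(\omega_\infty+a/2,\ \omega_\infty+3a/4)$. This interval meets $(0,1-2R)$, because $\frac12+\frac a2<1-2R$ for $R<1/7$. We take for $I$ a compact interval of positive length in the intersection.

For $R=0.1$ and $D=2.85$, take $K=4$, so that $y=0.75$. By Wald's identity, $T_m$ is twice the mean number of losses in a cautious lifetime. The agent survives two losses, and switches at the third with probability $5/16$. Surviving loss $j\ge4$ requires at least $10j-28$ wins. So the mean number of losses beyond the fourth is at most
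$$\sum_{j\ge4}P\big(\mathrm{Bin}(11j-29,\tfrac12)\le j-1\big)<0.02 .$$
Hence $7.375\le T_m<7.42$, which satisfies (11). ∎

Intermittent switching was regarded in Refs. [5,6] as a peculiarity of the three-group model. The coexistence of cycles is not, as we now show.

*Proof of Theorem 5(a).* Let $L\in\{1,2\}$, with $s_1=\dots=s_L=+1$, and fix $0<p<1$. Let $\xi_t\in\{1,-R\}$ be the loss in round $t$ of a driven agent that never switches. The mean amount by which its cumulative loss exceeds the previous record in round $t$ is
$$\delta_t(p)=E\Big(\inf_{i\ge0}\,(\xi_t+\xi_{t-1}+\dots+\xi_{t-i})\Big)_+ .\tag{12}$$
Call $t \bmod 2L$ the phase of round $t$. Records grow by $2La$ per period, so the long-run fraction of levels first exceeded at phase $t$ is $\delta_t/(2La)$.

As a function of the level, the phase of first passage is a regenerative process. It regenerates at each record set at phase 0. The spacing of these levels has finite mean, and takes the values $2L$ and $2L-1-R$ with positive probability. For irrational $R$ the spacing is therefore non-arithmetic. For $R=m/m'$ in lowest terms, our hypothesis makes $m+m'$ odd. The span is then $1/m'$, which is the lattice of all attainable levels.

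A regenerative process with spacing of finite mean converges in law to its long-run average, along multiples of the span in the arithmetic case [10]. So as $D\to\infty$, the switching phase has limiting law $\delta_t/(2La)$, whatever the starting phase.

Put $\Delta_t=M_t-M_{t+1}$. New strategies contribute zero to $M$ on average, and $\delta_t(1-p)=\delta_{t+L}(p)$. By bounded convergence,
$$\frac{\Delta_t}{\lambda}\longrightarrow\frac1a\int_{1/2}^1(2p-1)(\delta_t-\delta_{t+L})\,dp .$$
Since $M_{t+L}=-M_t$, we have $2M_1=\Delta_1$ for $L=1$. For $L=2$ we have $2M_1=\Delta_2+\Delta_1$ and $2M_2=\Delta_2-\Delta_1$. It therefore suffices to prove, for $\frac12<p<1$,
$$\delta_1>\delta_2\quad(L=1),\qquad \delta_2-\delta_4>|\delta_1-\delta_3|\quad(L=2).\tag{13}$$

Read the word backwards from round $t$, as in (12). In every period, exchange a given plus sign with a given minus sign that is read later. At these two places the outcomes (loss, win) and (win, loss) have probabilities $p^2$ and $(1-p)^2$ before the exchange, and the reverse after it. The other two outcomes keep their probabilities. We can thus couple the two sequences so that the only change is that (loss, win) sometimes becomes (win, loss). No partial sum increases, so neither does $\delta$.

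For $L=2$ the backward readings from $t=2,1,3,4$ are
$$++--,\qquad +--+,\qquad -++-,\qquad --++ .$$
Each middle reading comes from the first by one exchange, and yields the last by another. Hence $\delta_2\ge\delta_1\ge\delta_4$ and $\delta_2\ge\delta_3\ge\delta_4$. For $L=1$ a single exchange gives $\delta_1\ge\delta_2$.

The inequalities $\delta_2\ge\delta_1$ and $\delta_2\ge\delta_3$ for $L=2$, and $\delta_1\ge\delta_2$ for $L=1$, are strict. With positive probability the first period contains only one win, which the coupling moves, and no later partial sum falls below the sum over that period. On this event the positive part of the infimum drops from 1 to $1-R$, from 1 to 0, and from $1-R$ to 0, respectively. This proves (13). ∎

*Proof of Theorem 5(b).* Write the word as $s_{2j-1}=w_j$, $s_{2j}=-w_j$, where $w_1=\dots=w_k=1$ and $w_{j+k}=-w_j$. At $R=0$,
$$M_t=\sum_{u<t}B_u\int_0^1(2p-1)\,P_p(\text{fewer than $K$ losses in rounds }u+1,\dots,t-1)\,dp .\tag{14}$$
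Let $Z_i$ count the losses in $i$ plus rounds and $i$ minus rounds. Its generating function is $G(X)^i$, where
$$G(X)=(1-p+pX)(p+(1-p)X)=X+\rho(1-X)^2,\qquad\rho=p(1-p).$$
This is symmetric under $p\to1-p$. So a window $u+1,\dots,t-1$ whose signs sum to zero contributes nothing to (14). Any other window contributes zero or has the sign opposite to its sum. If it has length $2i+1$ and sum $\pm1$, the integral equals $\mp g_i/2$, where
$$g_i=\int_0^1(2p-1)^2P_p(Z_i=K-1)\,dp .$$

For $t=2j$ every window has sum $0$, $w_j$ or $2w_j$, and $g_i>0$ for large $i$. Thus $s_{2j}M_{2j}>0$. For odd $t$, only odd $u$ contribute, and
$$M_{2j-1}=\frac12\sum_{i\ge0}g_i\,\psi_{j-1-i},\qquad\psi_j=w_jB_{2j-1},\qquad\psi_{j+k}=-\psi_j .\tag{15}$$

We first show that $B_u/\lambda\to1$ as $K\to\infty$. For fixed $0<p<1$, the times of successive losses modulo $4k$ form a Markov chain with positive transition probabilities. Its stationary law is $[1+(2p-1)s_u]/(4k)$, and the time of the $K$-th loss converges to this law from any starting phase. The average over $p$ is uniform, as required. Hence $\psi_j/\lambda\to w_j$.

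The sequence $\psi_j$ is a combination of the $k$ modes $\zeta^{-j}$ with $\zeta^k=-1$. The sum in (15) multiplies such a mode by
$$\Gamma(\zeta)=\sum_{i\ge0}g_i\zeta^{i+1}=\int_0^1(2p-1)^2\,[X^{K-1}]\frac1{\zeta^{-1}-G(X)}\,dp ,$$
where $[X^{K-1}]$ extracts a Taylor coefficient. For $\rho>0$ the denominator has no zero in the closed unit disk, since $G(1)=1\ne\zeta^{-1}$ and $|G|<1$ elsewhere in the disk. By compactness, the range $\rho\ge\rho_0>0$ contributes an amount exponentially small in $K$.

For small $\rho$, one zero has modulus of order $1/\rho$ and also contributes an exponentially small amount. The other is $\zeta^{-1}(1+\rho|1-\zeta|^2+O(\rho^2))$. As $\zeta^K=1$, partial fractions show that it contributes
$$(1+O(\rho))\exp\!\big[-K\rho|1-\zeta|^2(1+O(\rho))\big].$$
Integrating near $p=0$ and $p=1$ gives $K\Gamma(\zeta)\to2/|1-\zeta|^2$.

Now $|1-\zeta|^2$ is the eigenvalue of the negative discrete Laplacian on the same mode. Therefore $KM_{2j-1}/\lambda\to\phi_j$, where $\phi$ is the solution of $2\phi_j-\phi_{j-1}-\phi_{j+1}=w_j$ with $\phi_{j+k}=-\phi_j$. Explicitly,
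$$\phi_j=\frac k4+\frac{(j-1)(k-j)}2>0\qquad(1\le j\le k).$$
So $s_{2j-1}M_{2j-1}>0$ for large $K$, and the word is stable. Its least period is $4k$. If $K$ is a large multiple of $2\cdot n!$, the words with $k=1,\dots,n$ give $n$ distinct cycles. ∎

In conclusion, the wealth accounts of the agents act as a collective memory, which can replay a pattern of market outcomes for a time exponential in $N$. In the three-group EMG the intermittency $z$ labels coexisting cycles, and for suitable parameters the initial state also decides between clustering and self-segregation. At $R=0$ the cycles are completely classified, and $\sqrt N$ is the scale of the longest typical pattern that the market can retain. Cycles also coexist in the continuous EMG with random redistribution. We have not determined which cycle dominates after the exponentially long lifetimes have elapsed, nor whether the number of cycles can grow exponentially with $|d|$ when $R\ge1/3$.

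**References**

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] N. F. Johnson, P. M. Hui, R. Jonson, and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[3] S. Hod and E. Nakar, Phys. Rev. Lett. **88**, 238702 (2002). On the redistribution rule, see E. Burgos, H. Ceva, and R. P. J. Perazzo, arXiv:cond-mat/0301518.

[4] E. Nakar and S. Hod, Phys. Rev. E **67**, 016109 (2003).

[5] K. Chen, B.-H. Wang, and B. Yuan, *Theory of Phase Transition in the Evolutionary Minority Game*, arXiv:cond-mat/0305673; see also Phys. Rev. E **69**, 025102(R) (2004).

[6] K. Chen, B.-H. Wang, and B. Yuan, *Theory of the Three-Group Evolutionary Minority Game*, arXiv:cond-mat/0402303.

[7] E. R. Caianiello, J. Theor. Biol. **1**, 204 (1961); M. Cosnard, M. Tchuente, and G. Tindo, Complex Systems **6**, 13 (1992).

[8] M. L. Hart, P. Jefferies, and N. F. Johnson, *Dynamics of the Time Horizon Minority Game*, arXiv:cond-mat/0102384.

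[9] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, 1993), Chap. 15.

[10] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, 2003), Chaps. V and VI.
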